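\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\nn}{\mathbf n}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}

\title{No convergence rate for BFGS on strongly convex functions of two variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lewis and Overton observed that BFGS with an Armijo--Wolfe line search usually converges linearly on nonsmooth functions. We prove that strong convexity guarantees no rate of any kind, even in the plane and even when the method converges to the minimizer. Given any positive sequence $\varepsilon_k\to0$, we construct a strongly convex function with $|x|^2\le f(x)\le C|x|^2$ and an open set of initial data from which, for every choice of Armijo--Wolfe steps, the iterates tend to zero and satisfy $f(x_k)\ge\varepsilon_k$. The constant $C$ does not depend on the sequence. For the doubling--bisection search, the same happens with positive probability on a $C^1$ function that is $C^\infty$ away from its minimizer. The method of proof also shows that on $\max\{\xi^p,\eta^q\}$, for suitable even exponents, an open set of initializations converges with trial-normalized rate exactly one. The main tool is a description, valid for all admissible stepsizes, of how planar BFGS leaves a kink at which the search line sees a tilted absolute value.
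\end{abstract}

\section{Introduction}\label{sec:introduction}

On a twice continuously differentiable strongly convex function, BFGS with Armijo--Wolfe steps converges at least R-linearly from every initialization~\cite{Powell1976,ByrdNocedal1989}. Lewis and Overton~\cite{LewisOverton2008,LewisOverton2013} found experimentally that linear convergence usually survives the loss of smoothness, and their Challenge~7.1 asks for a proof in the semialgebraic case. Convergence itself is now known for several classes. Guo and Lewis~\cite{GuoLewis2018} treated convex functions with an isolated nonsmooth minimizer, and Xie~\cite{Xie2026} treated all norms and sums of smooth and homogeneous convex functions. Xie also constructed convex, and even strongly convex, functions on which some runs converge to a nonstationary point. These theorems do not say how fast a successful run must be.

The basic model for the rate is the tilted absolute value $\max\{x,-ux\}$. Lewis and Overton conjectured that its R-linear factor per line-search trial depends only on $u$~\cite[Conjecture~4.1]{LewisOverton2008}. Q.~Chen~\cite{QChen2026} disproved this by passing to a scale-free state and finding two periodic orbits with different factors. Y.~Chen~\cite{YChen2026} later found a family of semialgebraic functions on $\R^4$ that share their local variational data and have factors tending to one. In both papers every run under study is R-linearly convergent, and only the factor is in question.

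We show that linear convergence can be replaced by any slower behavior. Fix the line-search parameters $0<c_1<c_2<1$. For every positive sequence $\varepsilon_k\to0$, Theorem~\ref{thm:main} provides a function $f$ on $\R^2$ such that
\begin{equation}\label{eq:bounds}
 f-|\cdot|^2\text{ is convex},\qquad |x|^2\le f(x)\le C_*|x|^2,\qquad C_*=C_*(c_1,c_2),
\end{equation}
and a nonempty open set of initial data from which
\begin{equation}\label{eq:slow}
 x_k\to0\qquad\text{and}\qquad f(x_k)\ge\varepsilon_k\quad\text{for all }k.
\end{equation}
Here $k$ counts accepted iterations, and \eqref{eq:slow} holds for \emph{every} choice of stepsizes satisfying the Armijo and weak Wolfe conditions. Thus no perturbation of the start within this set, and no randomized or otherwise improved selection of such steps, removes the effect. The functions are easy for other methods. Indeed, \eqref{eq:bounds} gives $g^Tx\ge2|x|^2$ and $|g|\le4C_*|x|$ for $g\in\partial f(x)$, so the subgradient method with constant stepsize $1/(8C_*^2)$ multiplies $|x|^2$ by at most $1-1/(4C_*^2)$ at each step. For the Lewis--Overton search, $f$ can moreover be taken continuously differentiable, and smooth away from its minimizer, if the open set is replaced by a set of positive measure.

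The proof uses the tilted absolute value as a local model. When the Hessian approximation has one very large eigenvalue, planar BFGS is confined to a line and behaves there like the one-dimensional method. It zigzags into the kink that minimizes $f$ on the line and then leaves along a new line. That BFGS cannot stall at a nonstationary kink of two affine pieces was shown by Lewis and Zhang~\cite{LewisZhang2015}; see also Xie and W\"achter~\cite{XieWaechter2017}. We bound the exit direction and the loss in the large eigenvalue in terms of $c_1$ alone. A steep tilt at the next kink repays this loss, so the confinement renews itself and the iterates can be led through a prescribed sequence of kinks. We place these along a logarithmic spiral. Steering an algorithm by designing convex level sets is in the spirit of Bolte and Pauwels~\cite{BoltePauwels2022}.

Section~\ref{sec:dynamics} fixes the algorithm and records two one-step estimates. Section~\ref{sec:corner} derives the scale-free dynamics at a kink. Section~\ref{sec:spiral} constructs the spiral and proves the main theorem. Section~\ref{sec:consequence} gives the differentiable version and a convex semialgebraic function for which the rate assertion of the Lewis--Overton challenge fails on an open set.

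\section{Executions and rank-one dynamics}\label{sec:dynamics}

Let $f:\R^2\to\R$ be convex. An \emph{execution} is an infinite sequence $(x_k,B_k)$, with $B_k=H_k^{-1}$ positive definite, such that $f$ is differentiable at $x_k$, $g_k=\nabla f(x_k)\ne0$, and the following relations hold. The step is $s_k=x_{k+1}-x_k=-t_kH_kg_k$ with $t_k>0$. With
\[
 y_k=g_{k+1}-g_k,\qquad \delta_k=-g_k^Ts_k,\qquad m_k=y_k^Ts_k,
\]
it satisfies the Armijo and weak Wolfe conditions
\begin{equation}\label{eq:AW}
 f(x_{k+1})\le f(x_k)-c_1\delta_k,\qquad m_k\ge(1-c_2)\delta_k,
\end{equation}
and the matrix is updated by the BFGS formula
\begin{equation}\label{eq:update}
 B_{k+1}=R_k+\frac{y_ky_k^T}{m_k},\qquad R_k=B_k-\frac{g_kg_k^T}{g_k^TH_kg_k}.
\end{equation}
For every nonzero $q\perp g_k$ we have
\begin{equation}\label{eq:R}
 R_k=\frac{B_kqq^TB_k}{q^TB_kq},
\end{equation}
because both sides annihilate $H_kg_k$ and send $q$ to $B_kq$. So $R_k$ is positive semidefinite of rank one, and $\ell_k=x_k+\ker R_k$ is the search line. We call $\Lambda_k=\operatorname{tr}R_k$ the \emph{stiffness}.

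Executions are affinely invariant. If $T$ is an affine bijection with linear part $T'$ and $w>0$, then $(T^{-1}x_k,(T')^TB_kT'/w)$ is an execution for $(f\circ T-\text{const})/w$, with the same $t_k$. We call this \emph{normalizing by $(T,w)$}.

\begin{lemma}[One-step estimates]\label{lem:basic}
If $d\in\ker R_k$ is a unit vector and $|g_{k+1}^Td|\ge\omega|g_{k+1}|$ with $\omega>0$, then
\begin{equation}\label{eq:drift}
 \|R_{k+1}-R_k\|\le\frac{|y_k|^2}{\omega^2m_k}.
\end{equation}
Moreover, for every $k$,
\begin{equation}\label{eq:twostep}
 g_k^Ts_{k+1}+c_1\delta_{k+1}\le(1-c_1)\delta_k.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $R_{k+1}-R_k$ is the difference of the positive semidefinite matrices $y_ky_k^T/m_k$ and $g_{k+1}g_{k+1}^T/(g_{k+1}^TH_{k+1}g_{k+1})$. By Cauchy--Schwarz,
\[
 \frac{(g_{k+1}^Td)^2}{g_{k+1}^TH_{k+1}g_{k+1}}\le d^TB_{k+1}d\le\frac{|y_k|^2}{m_k},
\]
so both have norm at most the right side of \eqref{eq:drift}, and hence so does their difference. Convexity and two Armijo inequalities give
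\[
 f(x_k)-\delta_k+g_k^Ts_{k+1}\le f(x_{k+2})\le f(x_k)-c_1\delta_k-c_1\delta_{k+1},
\]
which is \eqref{eq:twostep}.
\end{proof}

The \emph{Lewis--Overton search} starts with the bracket $(0,\infty)$ and the trial $t=1$, and tests \eqref{eq:AW} with strict inequalities. An Armijo failure becomes the upper endpoint; otherwise a Wolfe failure becomes the lower endpoint. The trial is doubled while the bracket is unbounded and is the midpoint afterwards. We count nondifferentiability of $f$ at the trial point as a Wolfe failure. In~\cite{LewisOverton2013}, differentiability is tested only along the line and the method stops at a nondifferentiable iterate; the two conventions give the same run unless that stop occurs. The first $k$ searches use at least
\begin{equation}\label{eq:N}
 N_k=\sum_{l<k}\bigl(1+\max\{0,\log_2t_l\}\bigr)
\end{equation}
trials. Up to a constant factor, the same is true of any search that starts at $t=1$ and enlarges the step by a bounded factor per trial.

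\begin{lemma}[No breakdown]\label{lem:wellposed}
Suppose that $f$ has the unique minimizer $0$, that $f(0)=0$, and that on each line the points where $f$ is not differentiable can accumulate only at $0$. Fix initial data with $f$ differentiable at $x_0\ne0$. If there are numbers $\varepsilon_k>0$ such that every execution from these data satisfies $f(x_k)\ge\varepsilon_k$ for all $k$, then every finite sequence of steps satisfying \eqref{eq:AW} extends to an execution, and the Lewis--Overton search generates an execution.
\end{lemma}

\begin{proof}
At a nonzero iterate, convexity gives thresholds $0<t_W<t_A<\infty$ such that strict Armijo holds exactly for $t<t_A$, while strict Wolfe fails for $t<t_W$ and holds at differentiability points with $t>t_W$. All but countably many $t\in(t_W,t_A)$ therefore give an acceptable nonzero iterate. So every finite run ending at a nonzero point extends to an execution.

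The lower bound $\varepsilon_{k+1}$ now shows that the segment corresponding to $[t_W,t_A]$ misses $0$. Hence no run reaches $0$, and this segment contains only finitely many nondifferentiability points. In a nonterminating search, the lower endpoints would be smaller than $t_A$ and tend to $t_A$. Infinitely many points of $(t_W,t_A)$ would then be rejected, which is impossible.
\end{proof}

\section{Scale-free dynamics at a corner}\label{sec:corner}

In this section $f^n\to f$ locally uniformly, all these functions are convex on $\R^2$, and one execution is given for each $f^n$. We omit $n$ from the notation for the executions. Time indices may depend on $n$, limits are taken as $n\to\infty$, and \emph{all conclusions hold after passing to a subsequence}. Recall that if $x^n\to x$, then gradients of $f^n$ at $x^n$ are bounded and cluster only in $\partial f(x)$.

Step $k$ is \emph{short} if $s_k\to0$ and \emph{long} if $\liminf|s_k|>0$. The executions \emph{follow} the pointed line $(a,\ell)$ at time $k$ if
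\[
 x_k\to a,\qquad \ell_k\to\ell,\qquad \Lambda_k\to\infty.
\]

A point $A$ is a \emph{corner} if $\partial f(A)=[\gamma_1,\gamma_2]$ with $\gamma_1,\gamma_2$ linearly independent, and gradients of $f^n$ at points tending to $A$ cluster only at $\gamma_1$ and $\gamma_2$. A line through $A$ with direction $d$ has \emph{slope ratio} $\beta=\gamma_2^Td/\gamma_1^Td$. The corner \emph{blocks} the line if $-\infty<\beta<0$. In that case $A$ is the unique minimizer of $f$ on the line, and $f$ is a tilted absolute value there to first order. For a symmetric matrix $R$, let $P_A(R)$ be its off-diagonal coefficient in the basis $\gamma_1,\gamma_2$. Thus, for $v=v_1\gamma_1+v_2\gamma_2$,
\begin{equation}\label{eq:P}
 P_A(vv^T)=v_1v_2=-\frac{\det(v,\gamma_1)\det(v,\gamma_2)}{\det(\gamma_1,\gamma_2)^2}.
\end{equation}
Finally, $D\in\ell$ is a \emph{Wolfe kink} of $\ell$ if there are a direction $d$ of $\ell$ and $g,g'\in\partial f(D)$ with $g^Td<0$ and $(g')^Td\ge c_2g^Td$.

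\begin{lemma}[Motion along a line]\label{lem:flight}
Suppose that the executions follow $(a,\ell)$ at time $0$ and that some corner blocks $\ell$. Then there is a short step $k$ at which they follow $(D,\ell)$, where $D$ is a Wolfe kink of $\ell$,
\[
 f(D)\le f(a),\qquad R_k=R_0+o(\Lambda_0).
\]
If step $0$ is long, then $k\ge1$ and $f(D)<f(a)$.
\end{lemma}

\begin{proof}
Let $d$ be a unit direction of $\ell$. Choose a segment of $\ell$ with $a$ in its interior and $f>f(a)$ at both ends. Let $U$ be the rectangle with this axis and half-width $\omega$. For small fixed $\omega$ and large $n$, we have $f^n>f^n(x_0)$ on the two ends of $U$, and $|g^Td'|\ge\omega$ for every gradient $g$ of $f^n$ in $U$ and every unit vector $d'$ within $\omega$ of $\pm d$. Indeed, otherwise some limit of gradients at a point of $\ell$ would be orthogonal to $d$. That point would minimize $f$ on $\ell$ and so would be the blocking corner, where neither $\gamma_i$ is orthogonal to $d$.

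Let $h$ be the first index with $\sum_{k\le h}1/|s_k|>\sqrt{\Lambda_0}$, or $\infty$ if there is none. Suppose that $k\le h$ and $x_0,\dots,x_k\in U$. Successive applications of \eqref{eq:drift}, with $m_l\ge(1-c_2)\omega|s_l|$, give $\|R_l-R_0\|\le C\sqrt{\Lambda_0}$ for $l\le k$. The search directions up to time $k$ are therefore uniformly within $o(1)$ of $\pm d$. By Armijo, $\sum_{l<k}|s_l|\le C$. Hence $\ell_k$ is within $o(1)$ of $\ell$ and crosses both ends of $U$. Convexity and descent give $x_{k+1}\in U$.

By induction, $\sum_{k\le h}|s_k|\le C$. Thus $h$ is finite and $\min_{k\le h}|s_k|^2\le C/\sqrt{\Lambda_0}$. Take a minimizing $k$. Then $x_k\to D\in\ell$, and the limit of the Wolfe inequality shows that $D$ is a Wolfe kink. The assertions about $f(D)$ follow from Armijo and $\delta_0\ge\omega|s_0|$.
\end{proof}

Suppose that $x_k$ tends to a corner, $g_k\to\gamma_i$, and the search direction tends to $d$. With $\{i,j\}=\{1,2\}$, the \emph{tilt} at time $k$ is $u=-\gamma_j^Td/\gamma_i^Td$. The slope ratio is then $-u$ or $-1/u$.

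\begin{lemma}[Short-step map]\label{lem:map}
Suppose that step $k$ is short, $x_k$ tends to a corner $A$, $g_k\to\gamma_i$, and $R_k/\Lambda\to vv^T$ for some numbers $\Lambda\to\infty$, where $v_j\ne0$. Put
\[
 u=\frac{v_i}{v_j},\qquad P=v_iv_j,\qquad z=\lim\frac1{\Lambda m_k}\in[0,\infty].
\]
Then $u$ is the tilt, $g_{k+1}\to\gamma_j$, $m_k/\delta_k\to1+u$, and $u\ge-c_2$. If $uP+z>0$, the limit $P_+$ of $P_A(R_{k+1})/\Lambda$ and the next tilt $u_+$ are
\begin{equation}\label{eq:map}
 P_+=P-z,\qquad u_+=\frac{P-z}{uP+z},
\end{equation}
with $P_+=-\infty$ and $u_+=-1$ when $z=\infty$. In addition,
\begin{equation}\label{eq:delta}
 (u_++c_1+o(1))\,\delta_{k+1}\le(1-c_1)\delta_k.
\end{equation}
Step $k+1$ is short if $u_+>-c_1$ and long if $u_+<-c_2$.
\end{lemma}

\begin{proof}
The limiting direction $d$ is orthogonal to $v$, so $\gamma_i^Td\ne0$ and the tilt is $v_i/v_j$. Wolfe excludes $g_{k+1}\to\gamma_i$. Hence $g_{k+1}\to\gamma_j$ and $1-c_2\le m_k/\delta_k\to1+u$.

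For finite $z$, the limit of $B_{k+1}/\Lambda$ is $B=vv^T+z(\gamma_i-\gamma_j)(\gamma_i-\gamma_j)^T$. If $q^T\gamma_j=0$ and $q^T\gamma_i=1$, then
\[
 Bq=(uP+z)\gamma_i+(P-z)\gamma_j,\qquad q^TBq=uP+z.
\]
By \eqref{eq:R}, $R_{k+1}/\Lambda\to v_+v_+^T$ with $v_+=Bq/\sqrt{uP+z}$. This proves \eqref{eq:map}. If $z=\infty$, the same calculation gives $m_kR_{k+1}\to(\gamma_i-\gamma_j)(\gamma_i-\gamma_j)^T$.

In both cases the new limiting direction is not orthogonal to $\gamma_j$. So $\delta_{k+1}$ is comparable to $|s_{k+1}|$, and $g_k^Ts_{k+1}/\delta_{k+1}\to u_+$. Now \eqref{eq:twostep} gives \eqref{eq:delta}, which forces a short step when $u_+>-c_1$. By the first paragraph, a step with tilt below $-c_2$ is not short along any subsequence.
\end{proof}

For $z=0$, formula \eqref{eq:map} is the alternation $u\mapsto1/u$ of the one-dimensional model. The next proposition follows the dynamics after $z$ becomes visible. Its constant does not depend on the incoming tilt.

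\begin{proposition}[Exit from a blocking corner]\label{prop:exit}
There is $\kappa=\kappa(c_1)\in(0,1)$ with the following property. Suppose that the executions follow $(A,\ell)$ at time $0$, that the corner $A$ blocks $\ell$, and that step $0$ is short. Then there is a long step $k$ at which they follow $(A,\ell')$, where $\ell'$ has slope ratio in $[c_1/3,3/c_1]$, and for large $n$
\[
 |P_A(R_k)|\ge\kappa P_A(R_0),\qquad \max\{t_{k-1},t_k\}\ge\Lambda_0^{1/3}.
\]
\end{proposition}

\begin{proof}
Put $\Lambda=\Lambda_0$. The initial tilt $u$ and $P=\lim P_A(R_0)/\Lambda$ are positive.

\emph{Reaching $z>0$.} Fix a small $\omega>0$ and a neighborhood $U$ of $A$ in which, for large $n$, every gradient is within $\omega$ of $\gamma_1$ or $\gamma_2$. Let $h$ be the first index with $\sum_{k\le h}1/\delta_k>\omega\Lambda$, or $\infty$ if there is none. Suppose that $k\le h$ and $x_0,\dots,x_k\in U$. By \eqref{eq:drift}, $\|R_l-R_0\|\le C\omega\Lambda$ for $l\le k$, with $C$ independent of $\omega$. Wolfe forces $g_0,\dots,g_k$ to alternate between the two clusters. For $1\le l\le k$, the quotient $g_{l-1}^Ts_l/\delta_l$ is therefore within $O(\omega)$ of $u^{(-1)^l}$. If $\omega$ is small, \eqref{eq:twostep} gives $u^{(-1)^l}\delta_l\le(1-c_1)\delta_{l-1}$, and so
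\[
 \delta_l\le\max\{u,1/u\}(1-c_1)^{l-l'}\delta_{l'}\qquad(l'\le l\le k).
\]
Thus $|x_{k+1}-x_0|\le C\delta_0\to0$, and the induction continues. It follows that $h$ is finite, $x_h\to A$, step $h$ is short, and $\omega\Lambda\le C/\delta_h$.

Write $(u_i,P_i,z_i)$ for the data of Lemma~\ref{lem:map} at time $h+i$. For small $\omega$ we have shown that $u_0>0$, $P_0\ge P/2$, and $z_0>0$.

\emph{The end of the zigzag.} While $P_i>0$, put $e_i=z_i/P_i$. If $e_i<1$, then $P_{i+1}=(1-e_i)P_i$ and $u_{i+1}=(1-e_i)/(u_i+e_i)>0$. The next step is short, and \eqref{eq:delta} gives
\[
 \frac{z_{i+1}}{z_i}\ge\frac{1+u_i}{1+u_{i+1}}\cdot\frac{u_{i+1}+c_1}{1-c_1}
 =\frac{1-e_i+c_1(u_i+e_i)}{1-c_1}.
\]
In particular,
\[
 e_{i+1}\ge\frac{e_i}{1-c_1},\qquad z_{i+1}\ge\frac{c_1z_i}{1-c_1}.
\]
Hence there is a first $r$ with $e_r\ge1$. Let $\kappa_0=\prod_{l\ge1}(1-(1-c_1)^l)>0$. If $r\ge1$, then $e_i<(1-c_1)^{r-1-i}$ for $i<r$, so
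\[
 \kappa_0P_0\le P_{r-1}=P_r+z_{r-1}\le z_r/c_1.
\]
Thus $z_r\ge c_1\kappa_0P/2$, and this also holds if $r=0$.

\emph{The exit.} Put $\vartheta=-u_{r+1}$. By \eqref{eq:map}, $0\le\vartheta\le1$ and $\vartheta z_r\le|P_{r+1}|\le z_r$. If step $h+r+1$ is long, then $\vartheta\ge c_1$, and we take $k=h+r+1$. Otherwise we may assume that it is short, so $\vartheta\le c_2$ and $z_r<\infty$. Either $\vartheta\ge c_1/2$, or $\vartheta<c_1/2$ and \eqref{eq:delta} gives $z_{r+1}\ge c_1z_r/2$. In both cases Lemma~\ref{lem:map} applies once more and yields
\[
 -u_{r+2}=\frac{|P_{r+1}|+z_{r+1}}{\vartheta|P_{r+1}|+z_{r+1}}\in\Bigl[1,1+\frac2{c_1}\Bigr],
 \qquad |P_{r+2}|\ge\frac{c_1z_r}2.
\]
Step $k=h+r+2$ is then long. For either choice of $k$, the slope ratio is as asserted, and we may take $\kappa=c_1^2\kappa_0/5$.

\emph{The stepsize.} Let $l=h+r$, or let $l=h+r+1$ if that step is short. The tilt at time $l$ is not $-1$, so the range of $\lim R_l/\Lambda$ is transverse to $\gamma_1-\gamma_2$. Hence $B_{l+1}\succeq c\min\{\Lambda,1/m_l\}I$ for some $c>0$. Since $t_{l+1}|g_{l+1}|=|B_{l+1}s_{l+1}|$ and $z_r>0$, we obtain $t_{h+r+1}\ge c\Lambda|s_{h+r+1}|$. If that step is short, we also obtain $t_{h+r+2}\ge c\min\{\Lambda,1/|s_{h+r+1}|\}$. Therefore $\max\{t_{k-1},t_k\}\ge c\sqrt\Lambda$.
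\end{proof}

\section{A spiral of tilted absolute values}\label{sec:spiral}

We first build a periodic model in which every exit from one corner leads to the next. Fix $0<b\le c_1/3$, smaller also than an absolute constant that arises in the proof of Lemma~\ref{lem:blowup}. Put
\[
 \nu=\frac b4,\qquad \mu=\frac b8,\qquad \tau=\frac b{16},
\]
and fix an integer $J>4/(\mu(1-c_2))$. Below, $\lambda$ ranges over $\{0,1/J,\dots,1\}$. For $i\in\mathbb Z$ and a large parameter $M$, define functions of $(\xi,\eta)\in\R^2$ by
\begin{align*}
 \bar L_i&=\eta+i\xi-\tfrac12i(i+1),\\
 \bar F_i&=-\nu i+\bar L_{i-1}+\max\{M\bar L_i,-\mu\bar L_i\},\\
 \bar f&=\max_{i,\lambda}\bigl\{(1-\lambda)\bar F_i+\lambda\bar F_{i+1}+\tau\lambda(1-\lambda)\bigr\}.
\end{align*}
The lines $\bar L_i=0$ are tangent to a parabola, and each $\bar F_i$ is an affine function plus a tilted absolute value. The intermediate values of $\lambda$ divide the transition from $\bar F_i$ to $\bar F_{i+1}$ into kinks that are too small for the Wolfe test. Since $\bar F_i\to-\infty$ locally uniformly as $|i|\to\infty$, the maximum is locally finite. The shear $S(\xi,\eta)=(\xi+1,\eta-\xi)$ satisfies
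\[
 \bar L_{i+1}\circ S=\bar L_i,\qquad \bar f\circ S=\bar f-\nu.
\]
Consider the segment
\[
 W=\{\bar L_0=0,\ -2/b\le M\bar L_{-1}\le1-b/2\},
\]
and order the two gradients of $\bar F_0$ as $\gamma_1=(-1,1-\mu)$ and $\gamma_2=(-1,1+M)$.

\begin{lemma}[From one corner to the next]\label{lem:leg}
For large $M$, the only affine pieces of $\bar f$ active on $W$ are those of $\bar F_0$. Every line $\ell'$ through a point $A\in W$ with slope ratio $\beta\in[b,1/b]$ is blocked at a point $A'$ in the relative interior of $S(W)$. This is the only Wolfe kink of $\ell'$ in $\{\bar f<\bar f(A)\}$. For every $v$ normal to $\ell'$,
\[
 P_{A'}(vv^T)\ge\frac4\kappa\,|P_A(vv^T)|.
\]
\end{lemma}

\begin{proof}
The direction of $\ell'$ is $(1,\sigma)$, where
\[
 \sigma=\frac{1-\beta}{1+M-\beta(1-\mu)},\qquad M\sigma=1-\beta+O(1/M).
\]
Let $A'$ be its intersection with $\bar L_1=0$. The first coordinates of $A$ and $A'$ are $O(1/M)$ and $1+O(1/M)$. Hence $M\bar L_0(A')=1-\beta+O(1/M)$, so $A'$ is interior to $S(W)$.

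On $[A,A']$, up to errors $O(1/M)$,
\[
 \bar F_0=-\min\{1,\beta\}\xi,\qquad \bar F_1=-\nu+\mu(1-\xi),\qquad \bar F_{-1}\le-\frac b4-2\xi.
\]
The last bound uses $M\bar L_{-1}\le1-b/2$, which holds at $A$ and persists along the segment. For $|i|\ge2$ we have $\bar L_i<0$, so $\bar F_i$ equals $\bar F_i^-=-\nu i+\bar L_{i-1}-\mu\bar L_i$. This expression is concave in $i$, and, up to $O(1/M)$,
\[
 \bar F_2^--\bar F_1^-\le-\frac b8,\qquad \bar F_{-1}^--\bar F_0^-\le-\frac12.
\]
Consequently $\bar F_i<\max\{\bar F_0,\bar F_1\}-\tau$ for all $i\ne0,1$, and every term of $\bar f$ giving positive weight to such an $\bar F_i$ is inactive. Also $\bar F_1<\bar F_0-\tau$ at $A$, and $\bar F_0<\bar F_1-\tau$ at $A'$. Thus only $\bar F_0$ is active at $A$, and only $\bar F_1$ at $A'$.

On $[A,A']$, both $\bar F_0$ and $\bar F_1$ are affine in $\xi$ with slopes in $[-2,-\mu/2]$. By strict concavity in $\lambda$, at most two values of $\lambda$ are active at a point, and they are adjacent. The slope of $\bar f$ therefore jumps by at most $2/J<(1-c_2)\mu/2$, and the open segment contains no Wolfe kink. Behind $A$ we have $\bar f>\bar f(A)$. Beyond $A'$, the function $\bar F_1$ has slope $M+O(1)$ and reaches $\bar f(A)$ within distance $O(1/M)$. On that stretch the upper bounds for the other $\bar F_i$ persist, so $\bar f=\bar F_1$ is affine there.

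The two slopes in direction $(1,\sigma)$ are $-1+O(1/M)$ and $-\beta+O(1/M)$ at $A$. At $A'$ they are $-\mu+O(1/M)$ and $M+O(1)$, so $A'$ blocks $\ell'$. The denominators in \eqref{eq:P} agree at the two corners because $S$ preserves area. Hence $P_{A'}(vv^T)\ge\frac12\mu bM\,|P_A(vv^T)|$ for large $M$.
\end{proof}

Fix such an $M$. We now wrap the model around a logarithmic spiral, using a mesh that may be arbitrarily fine once in each turn. Let $K$ be a large integer, and let $\chi:\R\to(0,1]$ be any $1$-Lipschitz function with
\begin{equation}\label{eq:chi}
 \chi(\theta)\ge\min\{1,\operatorname{dist}(\theta,2\pi\mathbb Z)\}.
\end{equation}
Starting from $\theta_0=0$, define
\[
 \alpha_j=\frac{\chi(\theta_j)}{K^2},\quad \theta_{j+1}=\theta_j+\alpha_j,\quad r_j=e^{-K\theta_j},\quad w_j=r_j^2\alpha_j^2,\quad \phi_j=\nu\sum_{i\ge j}w_i.
\]
Then $\theta_j\to\infty$, $\alpha_{j+1}/\alpha_j=1+O(K^{-2})$, and $r_{j+1}/r_j=1+O(K^{-1})$. Thus $\phi_j$ is comparable to $K^{-2}\int_{\theta_j}^\infty e^{-2K\theta}\chi(\theta)\,d\theta$. By \eqref{eq:chi}, the integral of $\chi$ over any interval of length $1/K$ is at least $1/(4K^2)$. Hence
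\begin{equation}\label{eq:phi}
 cK^{-4}r_j^2\le\phi_j\le CK^{-3}r_j^2.
\end{equation}
With $\nn(\theta)=(\cos\theta,\sin\theta)$, set
\begin{align*}
 X(\theta)&=\frac{e^{-K\theta}}{1+K^2}\bigl(\nn(\theta)-K\nn'(\theta)\bigr),\qquad
 L_j(x)=\nn(\theta_j)^T\bigl(x-X(\theta_j)\bigr),\\
 F_j&=\phi_j+r_j\bigl(L_{j-1}+\max\{ML_j,-\mu L_j\}\bigr)\qquad(j\ge1).
\end{align*}
Note that $X'(\theta)=e^{-K\theta}\nn'(\theta)$. Each function $(1-\lambda)F_j+\lambda F_{j+1}+\tau w_j\lambda(1-\lambda)$ is a maximum of four affine functions, which we call pieces of \emph{level} $j$. Enumerate all pieces as $a_\iota$. For a piece of level $j$, choose perturbations $q_\iota>0$ and $\zeta_\iota\in\R$, with the $q_\iota$ pairwise distinct and
\begin{equation}\label{eq:pert}
 q_\iota,\ |\zeta_\iota|\le K^{-1}\min_{i\le j}w_i.
\end{equation}
Their only purpose is to break ties. Define
\begin{equation}\label{eq:f}
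 f(x)=Q(x)+\sup_\iota\bigl\{a_\iota(x)+q_\iota|x|^2+\zeta_\iota\bigr\},\qquad
 Q(\xi,\eta)=\frac{\xi^2+(\eta+K\xi)^2}{K^5}.
\end{equation}
The level curves of $Q$ are tangent to the spiral at the angles in $2\pi\mathbb Z$, which are the only places where the mesh can degenerate.

\begin{lemma}[Quadratic bounds]\label{lem:bounds}
For large $K$, the function $f-Q$ is convex and $Q(x)\le f(x)\le C_K|x|^2$, with $C_K$ independent of $\chi$ and the perturbations. Every perturbed piece is negative at $0$. Near each $x\ne0$, the supremum in \eqref{eq:f} may be restricted to a finite set of pieces independent of the perturbations. On each line, the nondifferentiability points of $f$ can accumulate only at $0$.
\end{lemma}

\begin{proof}
Since $L_j(0)=-r_j/(1+K^2)$, estimate \eqref{eq:phi} shows that a piece of level $j$ satisfies
\[
 a_\iota(x)+\zeta_\iota\le-\frac{r_j^2}{4K^2}+(M+1)r_j|x|\le K^2(M+1)^2|x|^2.
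\]
The perturbed pieces tend to zero locally uniformly as the level grows, so their supremum is nonnegative. This proves the bounds. If $x\ne0$, choose a large $j$ with $\nn(\theta_j)$ close to $x/|x|$. Then $F_j(x)\ge r_j|x|/2>w_j$, so the supremum is bounded away from zero near $x$ and high levels do not contribute. Finally, two perturbed pieces agree at no more than two points of a line, since the $q_\iota$ are distinct.
\end{proof}

Introduce the charts and normalized functions
\begin{align*}
 T_l(\xi,\eta)&=X(\theta_l)+r_l\alpha_l\bigl(\xi-\tfrac12\bigr)\nn'(\theta_l)+r_l\alpha_l^2\eta\,\nn(\theta_l),\\
 f_l&=\bigl(f\circ T_l-\phi_l-Q(X(\theta_l))\bigr)/w_l.
\end{align*}

\begin{lemma}[Uniform convergence to the model]\label{lem:blowup}
Let $K\to\infty$, while $\chi$, the perturbations, and $l\ge K$ vary arbitrarily. Then $T_l^{-1}T_{l+1}\to S$, $w_{l+1}/w_l\to1$, and $f_l\to\bar f$ locally uniformly. All points of $W$ and $S(W)$ are corners for this sequence.
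\end{lemma}

\begin{proof}
For $\Delta=\theta_j-\theta_l$, the formula for $X'$ gives
\begin{equation}\label{eq:L}
 L_j(T_l(\xi,\eta))=r_l\Bigl(\alpha_l^2\eta\cos\Delta+\alpha_l\bigl(\xi-\tfrac12\bigr)\sin\Delta-\Psi(\Delta)\Bigr),
\end{equation}
where
\[
 \Psi(\Delta)=\int_0^\Delta\sin(\Delta-s)e^{-Ks}\,ds=\frac{e^{-K\Delta}-\cos\Delta+K\sin\Delta}{1+K^2}.
\]

\emph{Nearby levels.} For fixed $i=j-l$ we have $\Delta/\alpha_l\to i$ and $K\Delta\to0$. Thus
\[
 \frac{L_{l+i}\circ T_l}{r_l\alpha_l^2}\to\bar L_i,\qquad \frac{\phi_{l+i}-\phi_l}{w_l}\to-\nu i,\qquad \frac{w_{l+i}}{w_l}\to1.
\]
The normalized perturbed pieces of level $l+i$ therefore converge, coefficient by coefficient, to the corresponding pieces of $\bar f$. Applying the first limit to $(L_{l+1},L_{l+2})$ in both charts gives $T_l^{-1}T_{l+1}\to S$.

\emph{The quadratic term.} We have $\|\nabla^2Q\|=O(K^{-3})$. The function $e^{K\theta}\nabla Q(X(\theta))^T\nn'(\theta)$ is $2\pi$-periodic and vanishes at $0$, and both it and its derivative are $O(K^{-3})$. By \eqref{eq:chi}, its value at $\theta_l$ is $O(K^{-3}\chi(\theta_l))=O(\alpha_l/K)$. It follows that all coefficients of $Q\circ T_l-Q(X(\theta_l))$ are $O(w_l/K)$.

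\emph{Distant levels.} Fix a bounded set $\cB$. We claim that there is $I_0$ such that, for large $K$,
\begin{equation}\label{eq:far}
 F_j+w_j<F_l-w_l\quad\text{on }T_l(\cB)\qquad\text{whenever }|j-l|\ge I_0.
\end{equation}
Throughout, $I_0$ is large in terms of $\cB$, and $K$ is large in terms of $I_0$. The preceding limits give, on $T_l(\cB)$,
\begin{equation}\label{eq:floor}
 F_l-w_l\ge\phi_l-C_{\cB}w_l>\phi_{l+I_0}.
\end{equation}
If $\Delta>1$, then $F_j+w_j\le CMr_jr_l\le CMe^{-K}r_l^2$. So \eqref{eq:far} follows from \eqref{eq:phi} and \eqref{eq:floor}.

Suppose that $\Delta\le1$, and put $\omega=\min\{|\Delta|,1/K\}$. Since $|\Delta|$ is a sum of at least $I_0$ consecutive mesh lengths, whose successive ratios tend to one,
\begin{equation}\label{eq:mesh}
 \alpha_i\le4\omega/I_0\qquad\text{for all $i$ between $j$ and $l$ inclusive}.
\end{equation}
With absolute implied constants,
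\[
 \Psi(\Delta)\asymp\Delta\omega\quad(0<\Delta\le1),\qquad
 \Psi(\Delta)\asymp e^{-K\Delta}\omega^2\quad(\Delta<0).
\]
This follows from the integral when $\Delta\ge-1/K$, and from the closed form otherwise. In both cases $\Psi(\Delta)\ge c|\Delta|\omega$. By \eqref{eq:mesh}, the first two terms in the bracket in \eqref{eq:L} are then at most $C_{\cB}\Psi(\Delta)/I_0$ in absolute value. The same estimates apply to $j-1$. Hence
\[
 -L_{j-1}\asymp-L_j\asymp r_l\Psi(\Delta)\quad\text{on }T_l(\cB),
\]
again with absolute constants. Provided $\mu=b/8$ is below an absolute constant, we conclude that
\[
 F_j\le\phi_j-cr_jr_l\Psi(\Delta)\le\phi_j-c'r_j^2\omega^2.
\]
Also $w_j\le16r_j^2\omega^2/I_0^2$. If $j>l$, this gives $F_j+w_j\le\phi_j\le\phi_{l+I_0}$. If $j<l$, then $w_l\le16r_j^2\omega^2/I_0^2$ and
\[
 \phi_j-\phi_l\le\frac{4\omega}{I_0}\sum_{j\le i<l}r_i^2\alpha_i\le\frac{Cr_j^2\omega^2}{I_0}.
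\]
In both cases \eqref{eq:far} follows from \eqref{eq:floor}.

By \eqref{eq:far} and \eqref{eq:pert}, only levels with $|j-l|\le I_0$ contribute to $f_l$ on $\cB$. Enlarging $I_0$, we may assume the corresponding statement for $\bar f$. Thus $f_l$ is a maximum of boundedly many quadratics on $\cB$, converging to the pieces of $\bar f$. The assertion about corners now follows from Lemma~\ref{lem:leg}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Arbitrarily slow convergence]\label{thm:main}
Let $0<c_1<c_2<1$. There is a constant $C_*$ such that, for every positive sequence $\varepsilon_k\to0$, there are a function $f:\R^2\to\R$ and a nonempty open set $\Omega$ of initial data $(x_0,H_0)$ with the following properties.
\begin{enumerate}
\item The function $f-|\cdot|^2$ is convex, and $|x|^2\le f(x)\le C_*|x|^2$. Away from $0$, the function $f$ is locally a maximum of finitely many quadratics.
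\item From every point of $\Omega$, each finite sequence of Armijo--Wolfe steps extends to an execution, and the Lewis--Overton search generates an execution.
\item Every execution from $\Omega$ satisfies $x_k\to0$ and $f(x_k)\ge\varepsilon_k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The pointed lines $(S^{-1}A',S^{-1}\ell')$ arising in Lemma~\ref{lem:leg} form a compact set. Choose $\Gamma$ so that their slope ratios lie in $(-\Gamma,-1/\Gamma)$. Let $\cC$ be the set of pointed lines $(a,\ell)$ such that $\ell$ meets $W$ at a point $A$ with slope ratio in $[-\Gamma,-1/\Gamma]$, and $|a-A|\le\omega$. We take $\omega>0$ so small that $A$ is always the only Wolfe kink of $\ell$ in $\{\bar f\le\bar f(a)\}$. Then $\cC$ is compact, and it contains all the pairs $(S^{-1}A',S^{-1}\ell')$ in its interior.

Say that an execution for \eqref{eq:f} is at \emph{station $l$ with strength $P$} if, after normalizing by $(T_l,w_l)$, its pointed search line lies in $\cC$ and $P_A(R)=P$. The functional $P_A$ is the same for all $A\in W$, and on $\cC$ the strength is comparable to the normalized stiffness.

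We claim that the following holds for all large $K$, all $\chi$ and perturbations, and all $l\ge K$:
\begin{equation}\label{eq:claim}
 \begin{gathered}
 \text{an execution at station $l$ with strength $P\ge K$ is,}\\
 \text{at a strictly later time, at station $l+1$ with strength at least $2P$.}
 \end{gathered}
\end{equation}
Otherwise there is a sequence of counterexamples with $K\to\infty$. Normalize each at its station. By Lemma~\ref{lem:blowup}, Section~\ref{sec:corner} applies with limit function $\bar f$, and the executions follow some $(a,\ell)\in\cC$.

Lemma~\ref{lem:flight} gives a short step at the corner $A\in W$ blocking $\ell$, with $P_A(R)=(1+o(1))P$. Proposition~\ref{prop:exit} then gives a long step along a line $\ell'$ through $A$, with slope ratio in $[b,1/b]$ and $|P_A(R)|\ge(\kappa-o(1))P$. Apply Lemma~\ref{lem:flight} again. By Lemma~\ref{lem:leg}, the executions later follow $(A',\ell')$ with $P_{A'}(R)\ge(4-o(1))P$. Since $T_l^{-1}T_{l+1}\to S$ and $w_{l+1}/w_l\to1$, they are eventually at station $l+1$ with strength at least $2P$. This contradiction proves \eqref{eq:claim}.

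Fix such a $K$; it depends only on $c_1$ and $c_2$. Choose a point $x_0$ near which $f$ is smooth, and a descent direction $d$ there, whose pointed line normalized by $(T_K,w_K)$ is interior to $\cC$. Choose $H_0\succ0$ with $H_0g_0=-d$. Multiplying $H_0$ by a small positive number makes the strength exceed $K$. These conditions persist on a neighborhood $\Omega$ of the resulting initial data.

By \eqref{eq:claim}, every execution from $\Omega$ visits the stations $K,K+1,\dots$ at strictly increasing times. At station $l$ we have $|x|\asymp r_l/K$. Lemma~\ref{lem:bounds} and descent therefore give $x_k\to0$. The visit to station $K+k$ occurs no earlier than time $k$, so
\begin{equation}\label{eq:lower}
 f(x_k)\ge c_Ke^{-2K\theta_{K+k}},
\end{equation}
with $c_K>0$ independent of $\chi$ and the perturbations.

It remains to choose $\chi$. Assume first that $\sup_k\varepsilon_k\le c_Ke^{-4\pi K}$. For $i\ge1$, choose $k_i\ge0$ such that $\varepsilon_k\le c_Ke^{-4\pi K(i+1)}$ for all $k\ge k_i$. Put
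\[
 \chi_i=2^{-K-k_i},\qquad \chi(\theta)=\min\Bigl\{1,\ \inf_{i\ge1}\bigl(|\theta-2\pi i|+\chi_i\bigr)\Bigr\}.
\]
While $\theta_j<2\pi i$, the quantity $2\pi i-\theta_j+\chi_i$ loses at most half its value at each mesh step. It is initially greater than one. Hence $\theta_{K+k}\ge2\pi i$ implies $k\ge k_i$. Taking $i=\lfloor\theta_{K+k}/2\pi\rfloor$ in \eqref{eq:lower} gives $f(x_k)\ge\varepsilon_k$ for all $k$.

A general sequence is handled by dividing it by a large constant $\varrho^2$ and replacing the resulting function by $\varrho^2f(\cdot/\varrho)$, which preserves the bounds of Lemma~\ref{lem:bounds}. Finally, multiply $f$ by a constant, at least one and depending only on $K$, that makes $Q\ge|\cdot|^2$. This proves the first and third assertions. The second follows from Lemmas~\ref{lem:wellposed} and~\ref{lem:bounds}.
\end{proof}

After a linear change of variables, which alters only the constants in \eqref{eq:bounds}, the set $\Omega$ contains the data $(x_0,I)$ for an open set of points $x_0$.

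\section{Consequences for Powell's theorem and the Lewis--Overton challenge}\label{sec:consequence}

The classical linear rate is lost entirely if twice differentiability is dropped at the single point $0$, even when the gradient remains continuous and satisfies $|\nabla f(x)|\le4C_*|x|$.

\begin{corollary}[A differentiable example]\label{cor:smooth}
For every positive sequence $\varepsilon_k\to0$, there is a function in $C^1(\R^2)\cap C^\infty(\R^2\setminus\{0\})$ satisfying \eqref{eq:bounds} on which BFGS with the Lewis--Overton search satisfies \eqref{eq:slow} from a set of initial data of positive Lebesgue measure.
\end{corollary}

\begin{proof}
We work with \eqref{eq:f} and rescale at the end as above. Draw the $\zeta_\iota$ independently and uniformly from the middle halves of their ranges in \eqref{eq:pert}. For fixed initial data, each trial point is determined by a finite list of active pieces and dyadic stepsizes. The countable set of points obtainable from such lists does not depend on the $\zeta_\iota$, so almost surely no two perturbed pieces agree at any of them. By Fubini's theorem we can fix the $\zeta_\iota$ so that this holds for almost all initial data. We may assume that $\Omega$ is bounded.

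Write $A_\iota$ for the perturbed pieces and define
\[
 \tilde f=Q+\mathbb E\,\sup_\iota\{A_\iota+h_\iota Z_\iota\}.
\]
Here the $Z_\iota$ are independent with an even $C^\infty$ density supported in $[-1,1]$, and $h_\iota>0$ is at most half the bound in \eqref{eq:pert}. As an average of functions of the form \eqref{eq:f}, the function $\tilde f$ has the convexity property and the bounds of Lemma~\ref{lem:bounds}. It is smooth off the origin, because locally it is $Q$ plus a mollified maximum of finitely many quadratics. The quadratic bound and convexity make it $C^1$ at the origin.

For initial data in $\Omega$ without ties, let $\mathcal Z$ consist of the nonzero points among the iterates and the finite endpoints of the last bracket of each search. Such an endpoint has stepsize at most $2t_k$, so $\mathcal Z$ is bounded and accumulates only at $0$. Since $A_\iota(0)<0$, the number
\[
 d_\iota(x_0,H_0)=\inf_{x\in\mathcal Z}\Bigl|A_\iota(x)-\sup_{\iota'\ne\iota}A_{\iota'}(x)\Bigr|
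\]
is positive. Choose the $h_\iota$ so small that the sets $\{d_\iota<3h_\iota\}$ have total measure less than half that of $\Omega$. For the remaining data, $\tilde f=f$ near each point of $\mathcal Z$, and the two functions also have the same value and gradient at $0$. By convexity, the tests at the endpoints of the last bracket determine all earlier tests in that search. The executions for $f$ and $\tilde f$ therefore coincide.
\end{proof}

The preceding functions are not semialgebraic. Lewis and Overton's Challenge~7.1~\cite{LewisOverton2013} concerns locally Lipschitz semialgebraic functions with bounded sublevel sets. It asserts that, for almost all initial data, cluster points are Clarke stationary and the trial values converge R-linearly. For the failure of stationarity, see~\cite{Xie2026} and the nonconvex example of Lai discussed there. Proposition~\ref{prop:exit} shows that the rate assertion can fail on an open set of runs that do converge to the minimizer, for a maximum of two convex monomials.

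\begin{theorem}[Trial-normalized rate one]\label{thm:semialg}
Let $0<c_1<c_2<1$, let $G\ge9/c_1$ be an integer, and let $p$ be a sufficiently large even integer. For
\[
 f(\xi,\eta)=\max\{\xi^p,\eta^{Gp}\},
\]
there are constants $c,C>0$ and a nonempty open set of initial data from which every execution satisfies
\[
 x_k\to0,\qquad f(x_k)\ge c\exp\bigl(-C\sqrt{N_k}\bigr),
\]
with $N_k$ as in \eqref{eq:N}. From all these data the Lewis--Overton search generates an execution. If $n_k$ is its cumulative number of trials, then $f(x_k)^{1/n_k}\to1$.
\end{theorem}

\begin{proof}
Put $b=c_1/3$. We use Section~\ref{sec:corner} with $f^n=f$. The nondifferentiability points are the nonzero solutions of $|\xi|=|\eta|^G$, and they are corners. All gradients are parallel to the axes, so at a given corner $P_A(R_k)$ is a fixed nonzero multiple of the entry $(R_k)_{12}=(B_k)_{12}$. Normalizing by $(T,w)$ with
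\begin{equation}\label{eq:scaling}
 T=\operatorname{diag}\bigl(\pm w^{1/p},\pm w^{1/(Gp)}\bigr)
\end{equation}
preserves $f$ and slope ratios. It multiplies $|B_{12}|$ by $w^{1/p+1/(Gp)-1}$, which is at least $w^{-1/2}$ when $w\le1$ and $p\ge4$. Every corner $A$ can be normalized to $(1,1)$, with $w=f(A)$.

The line through $(1,1)$ with slope ratio $\beta\in(0,1/b]$ is $s\mapsto(1-s,1-\beta s/G)$. On it, $f<1$ only for $0<s<2$, where
\[
 f=\max\{|1-s|,\psi(s)\}^p,\qquad \psi(s)=(1-\beta s/G)^G.
\]
On $[0,2]$ the function $\psi$ is positive, decreasing and strictly convex. So there is exactly one corner with $1<s<2$, and it blocks the line. If $\beta\le1$, there is no other corner with $0<s<2$. If $\beta>1$, there is exactly one more, say $D$. It has $0<s<1$ and slope ratio $\beta_D=-\psi'(s)$, and
\[
 3^{-G}\le\beta_D<1,\qquad f(D)\ge3^{-Gp}.
\]

Suppose that executions follow this line from $(1,1)$, with $\beta\in[b,1/b]$, and start with a long step. By Lemma~\ref{lem:flight} they take a short step at the blocking corner or at $D$. In the second case, Lemma~\ref{lem:map} applies with $u=-\beta_D$ and $P<0$. By \eqref{eq:map}, $|P_+|\ge|P|$, the new slope ratio lies in $[\beta_D,1]$, and the next step is long. Normalizing $D$ to $(1,1)$ shows that the only corner of the new line below the level of $D$ is its blocking corner. Lemma~\ref{lem:flight} leads the executions there.

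In either case they come to follow a line at its blocking corner $A'$, and $|B_{12}|$ has been multiplied by at least $1-o(1)$. The displayed bounds and compactness show that $f(A')$ is bounded away from zero and that the slope ratio at $A'$ stays in a compact subset of $(-\infty,0)$. A deflection at $D$ can only lower the positive height at which the line crosses $\xi=0$. Therefore
\[
 f(A')\le\psi(1)^p\le e^{-bp}.
\]

Choose an even $p\ge4$ with $\kappa(2e^{-bp})^{-1/2}\ge4$. Define $\cC$ as in the proof of Theorem~\ref{thm:main}, with $W$ replaced by the arc of corners in the positive quadrant on which $1/2\le f\le2$. The compactness argument for \eqref{eq:claim}, now with $|B_{12}|\to\infty$ and the function fixed, gives constants $P_*\ge1$ and $w_*\in(0,1/2)$ with the following property. An execution in $\cC$ with $|B_{12}|=P\ge P_*$ later reaches a state that some normalization \eqref{eq:scaling}, with $w_*\le w\le1/2$, returns to $\cC$ with $|B_{12}|\ge2P$. Before that time it uses a stepsize at least $P^{1/3}$; this follows from Proposition~\ref{prop:exit} and $\Lambda\ge2|B_{12}|$.

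Start in the interior of $\cC$, at a point near which $f$ is smooth, with $|B_{12}|>P_*$. As before, these conditions define a nonempty open set. The successive return times $0=k_0<k_1<\cdots$ satisfy
\[
 cw_*^j\le f(x_{k_j})\le C2^{-j},\qquad N_{k_j}\ge\sum_{i<j}\Bigl(1+\frac i3\Bigr)\ge\frac{j^2}6.
\]
For $k_j\le k<k_{j+1}$, descent gives $f(x_k)\ge cw_*^{j+1}$, with $j\le\sqrt{6N_k}$. This proves the first assertion. Since also $f(x_k)\ge cw_*^k$, Lemma~\ref{lem:wellposed} applies. The last assertion follows from $n_k\ge N_k$.
\end{proof}

All the constructions use $c_1>0$ and depend on the line-search parameters, and we have not tried to make the constants small. Theorem~\ref{thm:semialg} bounds trials, whereas Theorem~\ref{thm:main} bounds iterations. Neither theorem concerns polyhedral or nondegenerate minimizers, where the linear convergence seen in practice may still be typical. They show that a proof of it must use more than strong convexity and quadratic bounds, and more than convexity and semialgebraicity.

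\end{document}
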